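# The Decision Boundary Bounds the Cost of Feature Extraction and Perturbation for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank of the decision boundary feature matrix tells how many linear features reproduce the Bayes rule exactly. This paper shows that, for log-concave classes, the same matrix and its normalizing constant also bound the cost of inexact features. Consider two log-concave classes with a common support, Bayes error $\varepsilon$, and a Bayes boundary of finite weighted area $K$ with feature matrix $\Sigma$. If every observation may be displaced arbitrarily within an ellipsoid with matrix $Q$, the best attainable error is at most $(1+24u)e^u\varepsilon$, where $u=(K/\varepsilon)\sqrt{\operatorname{tr}(Q\Sigma)}$. This holds in every dimension, for all priors and for ellipsoids of any size, and the coefficient of $u$ in the exponent is optimal. Multiplicative error bounds follow for eigenvector features (under a bound on the spread of the classes) and for Gaussian sensor noise. For strongly log-concave classes, the eigenvalue bound is sharp in the worst case up to a constant factor when the loss is small. The main inequality is also extended to any number of classes.

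## I. INTRODUCTION

Lee and Landgrebe [1] proposed to extract features from the normals to the decision boundary. Their theorems concern directions whose eigenvalue in the decision boundary feature matrix is exactly zero. Their algorithm, however, discards directions whose eigenvalues are merely small, and it ignores the part of the boundary that lies far from the data. They left open how the discarded eigenvalues are related to the accuracy that is lost.

The underlying question is whether a measurement made only on the boundary can control an operation that moves all of the data. In general it cannot. The classes may come close together in a place where the boundary between them carries almost no probability. A projection can merge them there, and the matrix gives no warning.

We show that log-concavity rules this out. The main result, Theorem 1, is an isoperimetric inequality for a pair of log-concave densities with a common support. It bounds the optimal error under worst-case ellipsoidal displacement by the Bayes error and one integral over the Bayes boundary. The bound is multiplicative, so it remains informative when the Bayes error is very small. It assumes no parametric form, no bound on the curvature of the boundary and no margin condition.

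Feature extraction can be treated as such a displacement. This leads to bounds in terms of the discarded eigenvalues (Theorem 2), a bound for sensor noise (Theorem 3) and a multiclass version (Theorem 4). Four examples show which parts of these results cannot be improved.

## II. BACKGROUND AND PREVIOUS WORKS

Exact preservation of the Bayes rule is studied in [1] and, in statistics, by Cook and Yin [2]. For inexact reduction, Zahm et al. [3] and Li, Marzouk and Zahm [4] bound a divergence by the trailing eigenvalues of a gradient matrix. Their matrix integrates the gradient of a log-likelihood ratio over the whole space. It therefore also counts directions that change the posterior probabilities without changing the decision.

The optimal error under worst-case displacement is known as the adversarial Bayes risk. Bhagoji, Cullina and Mittal [5] and Pydi and Jog [6] expressed it as a transport problem, and we use their formulation. Bungert and Stinson [7] proved that, as the displacement tends to zero, the adversarial penalty converges in the variational sense to a weighted boundary area. Morris, Murray and Stinson [8] estimate the distance between robust and Bayes decision regions. We know of no earlier bound on the optimal risk that uses only the Bayes error and the boundary, holds at every displacement size, and has constants independent of the dimension.

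For a single log-concave measure, passing from boundary area to neighborhoods of finite width is the subject of the Buser–Ledoux inequality [9] and of E. Milman's work [10]. Lemma 2 below is a form of that known estimate. Its proof uses the noise step of the proximal sampler, which also appears in recent work on robust learning [11]. Applied to each class separately, the estimate gives two different classifiers, and the difficulty is to reconcile them. It cannot be applied to the mixture, which need not be log-concave.

We reconcile the two classifiers by transporting the overlap of the classes to both ends of a matching. The tools are McCann's displacement convexity [12], the generalized geodesics of Ambrosio, Gigli and Savaré [13], and differentiation at an endpoint as in Cordero-Erausquin [14]. Lemma 4 adapts Maurey's derivation of concentration from the Prékopa–Leindler inequality [15].

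## III. THE CLASSIFICATION PROBLEM

### A. Bayes' Decision Rule

Let $X$ be an observation in $\mathbb R^N$. Put
$$f_i(x)=P(\omega_i)\,p(x\mid\omega_i),\qquad p=f_1+f_2,\qquad \rho=\min(f_1,f_2).$$
The Bayes rule chooses $\omega_1$ on $A=\{f_1>f_2\}$, and its error is $\varepsilon=\int\rho$. We make two standing assumptions.

**(H1)** The functions $f_1,f_2$ are log-concave, positive on the same open convex set $\Omega$, and zero outside it.

**(H2)** The set $A$ has locally finite perimeter in $\Omega$, and its reduced boundary $S$ in $\Omega$ satisfies $K=\int_S p\,dS<\infty$.

For a piecewise smooth boundary, $S$ is the ordinary decision boundary up to a set of zero area. By (H1), $\rho$ is log-concave and $0<\varepsilon\le 1/2$. The $f_i$ are continuous in $\Omega$, so $f_1=f_2=p/2$ on $S$.

A density $f$ is called *$\sigma$-strongly log-concave* if $f(x)e^{|x|^2/(2\sigma^2)}$ is log-concave.

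### B. Known Results Used

**(F1) Monotone transport** [12], [16]. Let $q,q'$ be probability densities with finite second moments. Their coupling of least mean squared distance is $(X,\nabla\Phi(X))$ for a convex $\Phi$. Whenever the gradient of a convex $\Phi$ carries $q$ to $q'$,
$$\det\nabla^2\Phi(x)=q(x)/q'(\nabla\Phi(x))\qquad q\text{-a.e.},$$
where $\nabla^2\Phi$ is the Alexandrov Hessian. If $\Phi$ is finite and convex on an open convex set $U$, then for every Borel $\psi\ge0$,
$$\int_U\psi(\nabla\Phi)\det\nabla^2\Phi\le\int\psi .$$

**(F2) Gaussian isoperimetry** [17]. If $X$ is $s$-strongly log-concave and $\chi$ is Lipschitz, then
$$\inf_c\mathbb E|\chi(X)-c|\le s\sqrt{\pi/2}\;\mathbb E|\nabla\chi(X)|.$$

**(F3) Prékopa–Leindler** [16]. If nonnegative measurable functions satisfy $h(\frac{x+x'}2)^2\ge h_0(x)h_1(x')$ for all $x,x'$, then $(\int h)^2\ge\int h_0\int h_1$.

**(F4) Tails** [18, Lemma 5.17]. If $X$ is centered and log-concave with $\mathbb E|X|^2\le\sigma^2$, then $\Pr(|X|>t\sigma)\le e^{1-t}$ for $t>1$.

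## IV. DEFINITIONS

### A. Boundary Weight of an Ellipsoid

Let $n(x)$ be the unit normal to $S$. The decision boundary feature matrix of [1] is
$$\Sigma=\frac1K\int_S nn^\top p\,dS ,$$
with $\Sigma=0$ if $K=0$. For a positive semidefinite matrix $Q$, let $E_Q=\{Q^{1/2}v:|v|\le1\}$.

**Definition 1.** The *boundary weight* of $Q$ is
$$\beta(Q)=\int_S\sqrt{n^\top Qn}\;p\,dS .$$

By the Cauchy–Schwarz inequality,
$$\beta(Q)\le K\sqrt{\operatorname{tr}(Q\Sigma)}.\tag{1}$$

### B. Robust Bayes Error

**Definition 2.** For a Borel decision rule $g$, let $G_i$ be the set of points $x$ such that $g=i$ throughout $x+E_Q$. The *robust error* of $g$ is $\sum_i\int_{G_i^c}f_i$. Its infimum over $g$ is the *robust Bayes error* $\varepsilon(Q)$.

An observation thus counts as correct only if every permitted displacement of it is classified correctly. The sets $G_i^c$ are analytic, hence Lebesgue measurable.

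### C. Matchings

**Definition 3.** A *matching* is a measure $\mu$ on pairs $(x_1,x_2)$ whose $i$th marginal is at most $f_i\,dx$. Its mass is written $|\mu|$. It is *monotone* if it is concentrated on the graph $x_2=\nabla\Phi(x_1)$ for some convex $\Phi$.

Strassen's theorem [16, Theorem 1.27] states that the supremum of $|\mu|$ over matchings with $x_1-x_2\in2E_Q$ equals
$$\inf_{B\text{ closed}}\Big(\int_{B^c}f_1+\int_{B+2E_Q}f_2\Big).$$
To apply its usual form, add an isolated atom to each measure to give it mass one.

The rule that chooses $\omega_1$ on $B+E_Q$ has robust error at most the expression in parentheses. Conversely, no such matched pair lies in $G_1\times G_2$, because its midpoint would receive both labels. Hence, as in [5], [6],
$$\varepsilon(Q)=\sup\{|\mu|:\ x_1-x_2\in2E_Q\ \ \mu\text{-a.e.}\}.\tag{2}$$

## V. ERROR BOUNDS BASED ON THE DECISION BOUNDARY

### A. The Boundary Inequality

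**Theorem 1.** Assume (H1) and (H2). Let $Q$ be positive semidefinite and let $u\ge\beta(Q)/\varepsilon$. Then
$$\varepsilon\le\varepsilon(Q)\le(1+24u)\,e^{u}\,\varepsilon .$$
If $u\le1/10$, then $\varepsilon(Q)\le(1+24u)\varepsilon$.

By (1), one may take $u=(K/\varepsilon)\sqrt{\operatorname{tr}(Q\Sigma)}$. The proof uses three lemmas, of which the third is the main step.

**Lemma 1.** There are smooth compactly supported functions $\chi_j:\mathbb R^N\to[0,1]$ such that $\chi_j\to1_A$ a.e. in $\Omega$ and
$$\limsup_j\int|\nabla\chi_j|f_i\le K/2,\qquad i=1,2.$$

*Proof.* Fix $x_0\in\Omega$ and put $T_s(x)=(1-s)x+sx_0$ for $0<s<1$. Integrable log-concave functions are bounded, so there is $c>0$ with $f_i(T_sx)\ge c^sf_i(x)$.

Let $a_\eta$ be the mollification of $1_A$ at scale $\eta$. Let $\zeta$ be a smooth compactly supported cutoff that equals 1 on the ball of radius $R$ and satisfies $|\nabla\zeta|\le1/R$. For $\chi=(\zeta a_\eta)\circ T_s$,
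$$\int|\nabla\chi|f_i\le c^{-s}(1-s)^{1-N}\int_{T_s\Omega}|\nabla(\zeta a_\eta)|f_i .$$
The set $T_s\Omega\cap\operatorname{supp}\zeta$ has compact closure in $\Omega$. On it, for small $\eta$, $|\nabla a_\eta|$ is at most the mollified surface measure of $S$. The upper limit of the last integral as $\eta\to0$ is therefore at most $K/2+1/R$.

Let $s\to0$ and $R\to\infty$ along a diagonal sequence. The functions converge to $1_A$ locally in $L^1$, and a subsequence converges a.e. ∎

**Lemma 2.** For every $L>0$ and $i=1,2$, there is an $L$-Lipschitz function $\varphi_i:\mathbb R^N\to[0,1]$ with
$$\int|\varphi_i-1_A|f_i\le\frac K{4L}.$$

*Proof.* Draw $X$ from class $\omega_i$. Put $Y=X+sZ$, where $Z$ is an independent standard Gaussian vector and $s=1/(L\sqrt{2\pi})$. Let $b(y)$ be the indicator of $\Pr(X\in A\mid Y=y)>1/2$, and put $\varphi_i(x)=\mathbb E\,b(x+sZ)$.

The derivative of $\varphi_i$ in a unit direction $v$ is $s^{-1}\mathbb E[b(x+sZ)\,v^\top Z]$. Its absolute value is at most $1/(s\sqrt{2\pi})=L$.

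Given $Y$, the law of $X$ is $s$-strongly log-concave. By (F2),
$$\begin{aligned}\mathbb E|\varphi_i(X)-1_A(X)|&=\mathbb E|b(Y)-1_A(X)|=\mathbb E\inf_c\mathbb E\big[|1_A(X)-c|\bigm|Y\big]\\&\le\mathbb E|1_A(X)-\chi_j(X)|+\frac1{2L}\,\mathbb E|\nabla\chi_j(X)| .\end{aligned}$$
Multiply by $P(\omega_i)$ and apply Lemma 1. ∎

**Lemma 3.** If $\mu$ is a monotone matching with $|x_1-x_2|\le2r$ $\mu$-a.e., then
$$|\mu|\le\varepsilon\exp(rK/\varepsilon).$$

*Proof.* Restriction preserves the hypotheses. We may therefore assume that $\mu$ has mass $m>0$ and is supported on $C\times C$ for a compact $C\subset\Omega$.

Let $(X_1,X_2)$ have law $\mu/m$. Then $X_i$ has a density $q_i\le f_i/m$, and $X_i=\nabla\Phi_i(X_1)$ with $\Phi_1(x)=|x|^2/2$ and $\Phi_2$ convex. By (F1), there is a convex $\Phi_0$ such that $X_0=\nabla\Phi_0(X_1)$ has density $\rho/\varepsilon$. All three potentials are finite on an open convex set that contains $X_1$ almost surely.

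For $i=1,2$ and $0<t<1$, put $X_{i,t}=(1-t)X_0+tX_i$. The Jacobian identity in (F1) and the concavity of $\ln\det$ give, almost surely,
$$\det\nabla^2\big((1-t)\Phi_0+t\Phi_i\big)(X_1)\ \ge\ q_1(X_1)\Big(\frac{\varepsilon}{\rho(X_0)}\Big)^{1-t}\Big(\frac m{f_i(X_i)}\Big)^t .$$
Let $\chi$ be smooth, with values in $[0,1]$ and bounded gradient. Apply the last inequality of (F1) to this interpolated potential, with $\psi=\chi\rho/\varepsilon$. We obtain
$$\mathbb E\Big[\chi(X_{i,t})\exp\Big(t\ln\frac m\varepsilon+t\,d_{i,t}\Big)\Big]\le\mathbb E\chi(X_0),\tag{3}$$
where
$$d_{i,t}=\frac{\ln\rho(X_{i,t})-(1-t)\ln\rho(X_0)-t\ln f_i(X_i)}t .$$

We need two properties of $d_{i,t}$. First, the log-concavity of $\rho$ gives
$$d_{i,t}\ge\ln\frac{\rho(X_i)}{f_i(X_i)}\ge-c,\qquad c=\max_C|\ln(f_1/f_2)|<\infty .$$
Second, $\rho$ and $f_i$ are almost surely differentiable at $X_0$, so $d_i=\lim_{t\downarrow0}d_{i,t}$ exists. If $\rho(X_0)=f_i(X_0)$, their gradients agree there, because $\rho\le f_i$. In that case the concavity of $\ln f_i$ gives
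$$d_i=\ln f_i(X_0)+\nabla\ln f_i(X_0)\cdot(X_i-X_0)-\ln f_i(X_i)\ge0 .$$
Thus $d_2\ge0$ when $X_0\in A$, and $d_1\ge0$ when $X_0\notin A$.

In (3), use $e^a\ge1+a$, subtract $\mathbb E\chi(X_0)$, divide by $t$, and let $t\downarrow0$. Dominated convergence applies to the difference quotient of $\chi$. Fatou's lemma applies to the other term, which is bounded below. Hence
$$\mathbb E\big[\nabla\chi(X_0)\cdot(X_i-X_0)\big]+\mathbb E\Big[\chi(X_0)\Big(\ln\frac m\varepsilon+d_i\Big)\Big]\le0 .\tag{4}$$

Add (4) for $i=2$, $\chi=\chi_j$ to (4) for $i=1$, $\chi=1-\chi_j$. The displacements $X_i-X_0$ may be long, but only their difference remains:
$$\ln\frac m\varepsilon\le\mathbb E\big[\nabla\chi_j(X_0)\cdot(X_1-X_2)\big]+c\,\mathbb E|\chi_j(X_0)-1_A(X_0)| .$$
The first term on the right is at most $(2r/\varepsilon)\int|\nabla\chi_j|\rho$, and the second tends to zero. Lemma 1 gives $\ln(m/\varepsilon)\le rK/\varepsilon$. ∎

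*Proof of Theorem 1.* The lower bound is immediate. For the upper bounds it suffices to take $u=\beta(Q)/\varepsilon$.

If $Q$ is nonsingular, the change of variables $x\mapsto Q^{-1/2}x$ sends $E_Q$ to the unit ball. It preserves (H1) and $\varepsilon$, and the new weighted area is $\beta(Q)$. The singular case follows from $\varepsilon(Q)\le\varepsilon(Q+\eta I)$ and $\beta(Q+\eta I)\to\beta(Q)$ as $\eta\to0$. So assume that $Q=I$ and $u=K/\varepsilon$.

*Step 1: matchings of bounded quadratic cost.* Let $\mu'$ be any matching with $\int|x_1-x_2|^2d\mu'\le4w$, and let $\kappa>0$. Replace $\mu'$ by the optimal quadratic coupling of its own marginals. This matching is monotone, has the same mass, and has no larger cost. Its pairs at distance greater than $2\kappa$ have mass at most $w/\kappa^2$. Applying Lemma 3 to the remaining pairs gives
$$|\mu'|\le\varepsilon e^{\kappa u}+w/\kappa^2 .\tag{5}$$

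Now fix a matching $\mu$ of mass $m$ with $|x_1-x_2|\le2$. By (2), it suffices to bound $m$.

*Step 2: the case $u>1/10$.* Use (5) with $\mu'=\mu$, $w=m$ and $\kappa=1+1/u$. This gives
$$\frac m\varepsilon\le\frac{(1+u)^2}{1+2u}\,e^{1+u}\le e\,(1+u)\,e^u\le(1+24u)e^u .$$

*Step 3: the case $u\le1/10$.* Take $\varphi_1,\varphi_2$ from Lemma 2 with $L=1/6$. By Markov's inequality, the set on which $|\varphi_i-1_A|\ge1/3$ has $f_i$-mass at most $9K/2$. Define
$$\Gamma=\{(x_1,x_2):\ x_1\in A,\ x_2\notin A,\ \varphi_1(x_1)\ge\tfrac23,\ \varphi_2(x_2)\le\tfrac13\},\qquad w=\mu(\Gamma).$$
The pairs with $x_1\notin A$ or $x_2\in A$ have mass at most $\varepsilon$. Therefore
$$m\le\varepsilon+9K+w .\tag{6}$$

Each $\varphi_i$ changes by at most $1/3$ across a matched pair. Both ends of almost every pair in $\Gamma$ thus belong to
$$H=\big(A\cap\{\varphi_2\le\tfrac23\}\big)\cup\big(A^c\cap\{\varphi_1\ge\tfrac13\}\big),\qquad\text{and}\qquad\int_H\rho\le9K .$$

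Let $\mu'$ be the sum of $\mu|_\Gamma$ and the measure that matches $\rho\,1_{H^c}\,dx$ to itself along the diagonal. The marginals of these two parts lie in $H$ and $H^c$ respectively, so $\mu'$ is a matching. Its mass is at least $\varepsilon-9K+w$, and its quadratic cost is at most $4w$. By (5) with $\kappa=2$,
$$w\le\tfrac43\,\varepsilon(e^{2u}-1)+12K .$$
Substitute this into (6). Since $e^{2u}-1\le9u/4$ for $u\le1/10$,
$$m/\varepsilon\le1+21u+\tfrac43(e^{2u}-1)\le1+24u .\qquad∎$$

The theorem applies at once to nonlinear features, such as those produced by a quantizer or an autoencoder.

**Corollary 1.** Assume (H1) and (H2). Let $F$ be a Borel feature map and $R$ a Borel reconstruction map with $\Pr\{R(F(X))-X\notin E_Q\}\le\delta$. For $u\ge\beta(Q)/\varepsilon$, the Bayes error based on $F(X)$ is at most $(1+24u)e^u\varepsilon+\delta$.

*Proof.* For any rule $g$, the error of $g(R(F(X)))$ is at most the robust error of $g$ plus $\delta$. ∎

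### B. Eigenvalues and Classification Accuracy

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$. For $k<N$, let $\varepsilon_k$ be the Bayes error when only the first $k$ eigenvector features are kept. Put
$$\Lambda(\theta)=\ln\frac2{\varepsilon^2\min(\theta,1)} .$$

**Theorem 2.** Assume (H1) and (H2). The bound
$$\varepsilon_k\le(1+25u)\,e^u\,\varepsilon$$
holds in each of the following cases, with $u=0$ when $\theta=0$.

(a) Both class covariance matrices are at most $\sigma^2I$, and
$$\theta=\frac{\sigma K}\varepsilon\sum_{j>k}\sqrt{\lambda_j},\qquad u=3\theta\,\Lambda(\theta).$$

(b) Both classes are $\sigma$-strongly log-concave, and
$$\theta=\frac{\sigma K}\varepsilon\Big(\sum_{j>k}\lambda_j\Big)^{1/2},\qquad u=2\theta\sqrt{\Lambda(\theta)} .$$

Part (b) also holds for projection onto any subspace, with $\sum_{j>k}\lambda_j$ replaced by $\operatorname{tr}(\Pi\Sigma)$, where $\Pi$ is the orthogonal projection onto the discarded directions.

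Since $(1+25u)e^u\le e^{26u}$, any $k$ for which $26u\le\ln(1+\eta)$ keeps the error within a factor $1+\eta$ of the Bayes error.

The discarded part of an observation may have length of order $\sigma\sqrt N$. The next lemma shows that, under strong log-concavity, robustness at a radius independent of $N$ is nevertheless enough.

**Lemma 4.** Write $x=(y,z)$, and let $\Pi$ project onto the $z$ coordinates. Suppose that both functions $f_i(y,z)e^{|z|^2/(2\sigma^2)}$ are log-concave and that $\varepsilon>0$. For every $r>0$, the Bayes error based on $y$ is at most
$$\varepsilon(r^2\Pi)+\frac2\varepsilon\,e^{-r^2/(4\sigma^2)} .$$

*Proof.* Fix a rule $g$ and compact sets $B_i\subset G_i$, where $G_i$ is defined for $Q=r^2\Pi$. Write $B_i(y)$ for the sections of $B_i$, and put
$$a_i(y)=\int f_i\,dz,\qquad b_i(y)=\int_{B_i(y)}f_i\,dz,\qquad b=\min(b_1,b_2),\qquad\bar\rho(y)=\int\rho\,dz .$$

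Fix $y$ and $y'$. No $z$ lies within distance $r$ of both $B_1(y')$ and $B_2(y')$, since $(y',z)$ would then have both labels. Hence, for some $i$, the set $D$ of points farther than $r$ from $B_i(y')$ satisfies
$$\int_Df_i(y,z)\,dz\ge\int_D\rho(y,z)\,dz\ge\bar\rho(y)/2 .$$
For $z\in D$ and $z'\in B_i(y')$, the hypothesis gives
$$f_i\Big(\frac{y+y'}2,\frac{z+z'}2\Big)^2\ge e^{r^2/(4\sigma^2)}f_i(y,z)\,f_i(y',z').$$
Applying (F3) in $z$, we find that for all $y,y'$,
$$(a_1+a_2)\Big(\frac{y+y'}2\Big)^2\ge\tfrac12\,e^{r^2/(4\sigma^2)}\,\bar\rho(y)\,b(y') .$$
Now apply (F3) in $y$. Since $\int(a_1+a_2)=1$ and $\int\bar\rho=\varepsilon$, it follows that $\int b\le(2/\varepsilon)e^{-r^2/(4\sigma^2)}$.

Finally, $\min(a_1,a_2)\le b+(a_1-b_1)+(a_2-b_2)$. Integrate this inequality, let $B_i$ exhaust $G_i$ in measure, and take the infimum over $g$. ∎

*Proof of Theorem 2.* Write $x=(y,z)$, where $z$ holds the discarded coordinates.

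(b) Suppose that $\theta>0$, and take $r=2\sigma\sqrt{\Lambda(\theta)}$. By (1), $\beta(r^2\Pi)/\varepsilon\le u$. The last term in Lemma 4 equals $\varepsilon\min(\theta,1)$, which is at most $u\varepsilon$. Theorem 1 gives the result. If $\theta=0$, use the same argument with an arbitrary positive $\theta$ and let it tend to zero.

(a) The argument uses only upper bounds on the discarded eigenvalues. We may therefore assume that they are positive and pass to the limit afterwards. Put
$$s=\sum_{j>k}\sqrt{\lambda_j},\qquad\|z\|^2=\frac1s\sum_{j>k}\sqrt{\lambda_j}\,z_j^2,\qquad t=2+\ln\frac1{\varepsilon\min(\theta,1)} .$$
Let $c_i$ be the mean of $z$ in class $\omega_i$. In that class, $\mathbb E\|z-c_i\|^2\le\sigma^2$. By (F4), the ball $\|z-c_i\|\le t\sigma$ misses at most a fraction
$$\delta=e^{1-t}=\varepsilon\min(\theta,1)/e$$
of the class.

If the two balls were disjoint, they would define a rule with error at most $\delta<\varepsilon$. So they have a common point $c$, and $\|z-c\|\le2t\sigma$ with probability at least $1-\delta$.

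Apply Corollary 1 with the reconstruction $y\mapsto(y,c)$. The corresponding $Q$ is diagonal, with entries zero for $j\le k$ and $4t^2\sigma^2s/\sqrt{\lambda_j}$ for $j>k$. By (1), $\beta(Q)/\varepsilon\le2t\theta$. Since $\varepsilon\le1/2$, we have $t\le\frac32\Lambda(\theta)$, so $2t\theta\le u$. Also $\delta\le u\varepsilon$, which completes the proof. ∎

### C. Sensor Noise and the Effective Decision Boundary

**Theorem 3.** Assume (H1) and (H2). Add to $X$ independent centered Gaussian noise with covariance $Q$. The resulting Bayes error is at most $(1+25u)e^u\varepsilon$, where $\theta=\beta(Q)/\varepsilon$ and $u=2\theta\sqrt{\Lambda(\theta)}$, with $u=0$ when $\theta=0$.

*Proof.* Let $Z$ be standard Gaussian with density $\gamma$. The pair $(X+Q^{1/2}Z,\,Z)$ has weighted class densities $f_i(y-Q^{1/2}z)\gamma(z)$ and Bayes error $\varepsilon$. These densities satisfy the hypothesis of Lemma 4 with $\sigma=1$.

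The robust error of the rule $g(y-Q^{1/2}z)$ for $r^2\Pi$ equals that of $g$ for $r^2Q$. The noisy Bayes error is therefore at most $\varepsilon(r^2Q)+(2/\varepsilon)e^{-r^2/4}$. Conclude as in the proof of Theorem 2(b). ∎

The next result justifies ignoring the remote part of the boundary, as proposed in [1], provided that the retained region is convex.

**Corollary 2.** Assume the hypotheses of Theorem 2(b). Let $\Omega'\subset\Omega$ be an open convex set of probability $1-\delta>0$. Compute the feature matrix from $S\cap\Omega'$ alone, and let $u'$ be the quantity in Theorem 2(b) for the problem conditioned on $X\in\Omega'$. In the original problem, the first $k$ eigenvectors of this matrix give Bayes error at most $(1+25u')e^{u'}\varepsilon+\delta$.

*Proof.* Conditioning preserves the hypotheses and the Bayes rule on $\Omega'$. The conditional Bayes error $\varepsilon'$ satisfies $(1-\delta)\varepsilon'\le\varepsilon$. Apply Theorem 2(b), and count every observation outside $\Omega'$ as an error. ∎

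### D. The Multiclass Problem

Suppose that there are $M$ classes. Let $\varepsilon^{ij}$, $\varepsilon^{ij}(Q)$ and $\beta^{ij}(Q)$ be the two-class quantities formed from $f_i$ and $f_j$ without renormalization. Theorem 1 applies to them, because it is unchanged when both functions are multiplied by the same constant.

**Theorem 4.** Suppose that every pair of classes satisfies (H1) and (H2), and put $u_{ij}=\beta^{ij}(Q)/\varepsilon^{ij}$. The $M$-class errors satisfy
$$\varepsilon(Q)-\varepsilon\le2\sum_{i<j}\varepsilon^{ij}\big[(1+24u_{ij})e^{u_{ij}}-1\big].$$
If every $u_{ij}\le1/10$, then $\varepsilon(Q)-\varepsilon\le48\sum_{i<j}\beta^{ij}(Q)$.

*Proof.* Choose a rule $g_{ij}$ for each pair. Combine them by elimination: the classes enter in order, and each newcomer is compared with the current leader.

Fix $x$, and evaluate all densities at $x$. If $g_{ij}$ has the constant value $l$ on $x+E_Q$, put $\Delta_{ij}=\max(f_i,f_j)-f_l$. Otherwise put $\Delta_{ij}=\max(f_i,f_j)$. The integral of $\Delta_{ij}$ is the robust error of $g_{ij}$ minus $\varepsilon^{ij}$. Let $\Delta=\sum_{i<j}\Delta_{ij}$.

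If $i$ beats $j$ anywhere on $x+E_Q$, then $f_j\le f_i+\Delta_{ij}$. Following the chain of eliminations from the largest class shows that every final winner $l$ on $x+E_Q$ satisfies
$$f_l\ge\max_if_i-\Delta .\tag{7}$$

Suppose that two points of $x+E_Q$ have different final winners. Consider the last round before which their leaders agreed. The comparison in that round is not constant on $x+E_Q$, so both resulting leaders have density at most its $\Delta_{ij}$.

In every later round the leaders remain different, so the newcomer loses at one of the two points. The larger of the two leaders' densities therefore rises by at most one further term $\Delta_{ij}$, and these terms belong to distinct pairs. Both final winners thus have density at most $\Delta$. By (7), $\max_if_i\le2\Delta$.

The excess robust error of the combined rule has density $\max_if_i-f_l$ where its winner is constantly $l$, and $\max_if_i$ elsewhere. In both cases this is at most $2\Delta$. Integrate, optimize each $g_{ij}$, and apply Theorem 1. ∎

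## VI. EXAMPLES

In this section $\gamma$ is the standard Gaussian density in the plane.

**Example 1 (the exponent is optimal).** On the line, let $f_1=\frac14e^{-|x+a|}$ and $f_2=\frac14e^{-|x-a|}$. Then $\varepsilon=K=\frac12e^{-a}$. For $Q=r^2$ with $r\le a$, we have $u=r$.

Moving each class a distance $r$ toward the other produces Bayes error $\frac12e^{-(a-r)}$. The threshold at zero has exactly this robust error, so $\varepsilon(Q)=e^u\varepsilon$. Since $u$ can be arbitrarily large, its coefficient in the exponent of Theorem 1 cannot be reduced.

**Example 2 (the square root and the logarithm are needed).** For small $\delta>0$, let
$$f_1=\delta\gamma,\qquad f_2=(1-\delta)\,Z_L^{-1}\,\gamma\,e^{-L(|y|-1-\delta z)_+},$$
where $Z_L\le1$ is the normalizing constant. Both classes are 1-strongly log-concave.

The boundary consists of two symmetric rays with normals proportional to $(\pm1,-\delta)$. Hence $\Sigma=\operatorname{diag}(1,\delta^2)/(1+\delta^2)$, and the first feature is $y$.

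Let $\xi$ be a standard Gaussian variable, and put $G(t)=\Pr(|\xi|\le t)$. For $L$ sufficiently large,
$$\varepsilon=\delta\big(G(1)+O(\delta^2)\big),\qquad K\asymp\delta .$$
The quantity $u$ in Theorem 2(b) is therefore of order $\delta\sqrt{\ln(1/\delta)}$.

Define $s$ by $\Pr(\xi\ge s)=\delta/(1-\delta)$, so that $s\sim\sqrt{2\ln(1/\delta)}$. The $y$-marginal of $f_2$ is at least that of $f_1$ whenever $|y|\le1+\delta s$. Thus $\varepsilon_1\ge\delta\,G(1+\delta s)$, and $\varepsilon_1/\varepsilon\ge1+cu$ for an absolute constant $c>0$.

**Example 3 (the eigenvalues alone are not enough).** Let $w_1$ be smooth, odd and bounded with bounded derivatives, zero on $[-1,1]$ and positive on $(1,\infty)$. Let $w_2$ be smooth, positive on $(-1,1)$ and zero elsewhere. Put
$$f_{1,2}=\tfrac12\gamma\,(1\pm w),\qquad w=c\,w_1(z)+c\,\ell^{-3}w_2(z)\sin\ell y .$$
For a small fixed $c$ and all $\ell\ge1$, both classes are $\sqrt2$-strongly log-concave.

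The boundary segments normal to the $y$ axis have total weight of order $\ell$. The rest of the boundary lies on the lines $z=\pm1$ and has bounded weight. For large $\ell$, the first feature is $y$ and $\lambda_2=O(1/\ell)$. Yet $\varepsilon_1\to1/2$, while $\varepsilon$ stays bounded away from $1/2$.

No fixed threshold on the accumulated eigenvalues can therefore guarantee accuracy. The normalizing constant $K$ must be taken into account.

**Example 4 (log-concavity cannot be omitted).** Halve the densities of Example 1. Add a triangular bump of mass $1/4$ to $f_1$ on $[-s,0]$, and its translate to $f_2$ on $[0,s]$. The boundary is still the origin, and $K$ and $\varepsilon$ do not depend on $s$.

For $Q=s^2/4$, we have $u\to0$ as $s\to0$. However, matching the two bumps to each other and $\rho$ to itself gives $\varepsilon(Q)\ge\varepsilon+1/4$.

## VII. CONCLUSION

For log-concave classes with a common support, the Bayes error and the weighted boundary normals bound the optimal error under every ellipsoidal displacement. This gives quantitative guarantees for the two approximations made in [1]: discarding small eigenvalues and, for strongly log-concave classes, discarding the boundary outside a convex region. The examples show that the eigenvalues must be read together with $K/\varepsilon$, and that the loss can be of the order of the square root of their sum.

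The results concern the true Bayes boundary. They do not account for estimating it from training samples, and they do not assert that the eigenvector features are the best ones. We have not determined whether the factor $1+24u$ can be removed from Theorem 1, whether that theorem holds for displacement sets other than ellipsoids, or whether a bound like Theorem 2(b) follows from the covariance assumption alone.
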